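# The Complexity of Approximately Solving Adversarial Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited memory influence diagrams of bounded treewidth and bounded cardinality admit a fully polynomial-time approximation scheme. We determine what remains of this result when some policies are chosen by an adversary, as happens with imprecise probabilities. With $k$ alternating rounds of optimization, bounded treewidth removes exactly one quantifier: approximating the value is $\Sigma^p_{k-1}$-complete. In particular, maximin strategies are NP-hard to approximate in ternary polytrees, although the scheme survives against a soluble adversary. At constant additive error, bounded pathwidth removes exactly two quantifiers, up to quasi-polynomial time. Maximin strategies can then be approximated in quasi-polynomial time, and the Exponential Time Hypothesis rules out polynomial time. If each side may correlate its decisions, the problem is NP-hard again.

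## 1 INTRODUCTION

Limited memory influence diagrams describe decision problems in which an agent, or a team, acts on partial information and may forget what it has seen [15]. Solving them is NP-hard even for very simple graphs. Mauá, de Campos and Zaffalon [16] showed that a fully polynomial-time approximation scheme (FPTAS) nevertheless exists when the treewidth and the cardinalities of the variables are bounded.

That result takes the probabilities as known. If they are only known to lie in given sets, or if an opponent controls part of the diagram, one wants a *maximin* strategy, which maximizes the worst-case expected utility. Each half of this problem is tractable: the scheme approximates the best strategy for given probabilities, and also the worst probabilities for a given strategy. The question is whether the halves can be combined.

Earlier hardness results do not answer it. De Campos and Cozman [5] proved $\Sigma_2^p$-completeness of an exact maximin problem in credal networks of bounded width, but exact hardness is compatible with an FPTAS. Maximin problems in games of imperfect recall are $\Sigma_2^p$-complete as well [4, 14], but there the width is unrestricted. At the other extreme, quantified Boolean formulas of bounded treewidth are decidable in polynomial time for every fixed number of alternations [6]. That might suggest that the FPTAS extends to any fixed number of rounds.

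We show that it does not, and classify the problem for every number $k$ of rounds. For bounded treewidth, approximation is complete for level $k-1$ of the polynomial hierarchy, so the result of [16] is the bottom case of a general pattern. For bounded pathwidth and constant error, the problem is equivalent to evaluating formulas with $k-1$ quantifier blocks and polylogarithmic bandwidth. This places it at level $k-2$, up to quasi-polynomial time. The difference arises because a tree can amplify a polynomially small relative change in its probabilities, whereas a path can amplify only a polylogarithmically small one.

Several tools come from elsewhere. We use amplification by monotone formulas [20], a version of Freivalds' equality test [11], and the exchange of a quantifier for width known from quantified formulas [2, 10]. The limit on amplification along paths comes from work on the coin problem [3, 7, 18].

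## 2 ADVERSARIAL INFLUENCE DIAGRAMS

Consider a controller that receives a noisy reading of a machine every day, keeps one bit of memory, and decides whether to order a repair. Each day's probability of wear is only known to lie in an interval. We can model the interval by a binary decision that selects one of its endpoints, and give that decision to an adversary. The controller announces its policies, and the adversary replies with its own.

In general, a diagram is a directed acyclic graph over chance and decision variables. We write $\mathtt{Pa}(X)$ for the parents of $X$, and $\mathtt{Fa}(X)=\mathtt{Pa}(X)\cup\{X\}$ for its family. Each chance variable has a rational table $P(X|\mathtt{Pa}(X))$. A *policy* is such a table for a decision variable. Following [16], we work with one utility function, with values in $[0,1]$. We represent it by a binary chance variable $V$, the *output*, so that the expected utility $\mathrm E$ is $P(V=1)$.

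Treewidth and pathwidth refer to decompositions in which every family lies in some bag. When the width is bounded, such decompositions can be found in linear time. A *polytree* is a diagram with no undirected cycle. Throughout, $n$ is the number of variables and $\kappa$ their largest cardinality.

### 2.1 The Approximation Problem

A diagram with $k$ *rounds* has its decisions partitioned into sets $\mathcal D_1,\dots,\mathcal D_k$. A strategy $\mathcal S_i$ consists of a policy for each decision in $\mathcal D_i$. The *value* is

$$\mathrm{val}=\max_{\mathcal S_1}\ \min_{\mathcal S_2}\ \max_{\mathcal S_3}\cdots\ \mathrm E(\mathcal S_1,\dots,\mathcal S_k).$$

Thus $k=1$ gives the maximum expected utility, and $k=2$ the maximin value. Policies may be randomized, and all our results also hold if they must be pure.

The *gap problem* asks whether $\mathrm{val}\ge\theta+\epsilon$ or $\mathrm{val}\le\theta-\epsilon$, given that one of the two holds. Negating the output exchanges the two sides, so in proofs and reductions we adopt the convention that *the last round minimizes*.

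Call a policy a *$g$-grid policy* if its entries are multiples of $1/g$. Under bounded treewidth and cardinality, each decision has $g^{O(1)}$ of them.

**Lemma 1.** *Restricting any set of decisions to $g$-grid policies changes the value by at most $n\kappa/g$.*

*Proof.* Round each row to a nearest grid row, at total variation distance at most $\kappa/g$. A coupling along a topological order shows that $\mathrm E$ changes by at most $n\kappa/g$, uniformly over strategies. Maxima and minima preserve uniform bounds. Finally, the value of $\mathrm E$ composed with the rounding is the restricted value. □

**Lemma 2.** *Combine the outputs of disjoint diagrams of values $v_1,\dots,v_m$ by a monotone Boolean function $f$. The resulting diagram has value $F(v_1,\dots,v_m)$, where $F(p_1,\dots,p_m)$ is the probability that $f=1$ on independent bits with means $p_i$.*

*Proof.* The function $F$ is nondecreasing, and its arguments depend on disjoint sets of policies. Hence each maximum or minimum, starting from the innermost, can be moved inside $F$. □

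In this paper a *formula* has $k-1$ alternating quantifier blocks, the last existential, followed by a conjunction of clauses on three distinct variables each. Deciding truth is $\Sigma^p_{k-1}$-complete for even $k$ and $\Pi^p_{k-1}$-complete for odd $k$ [19]. In the latter case, undoing our convention complements the answer.

Randomized policies act like fractional truth values, which we control as follows. For a Boolean variable $x$ in block $i$, put three parentless binary decisions in $\mathcal D_i$. Let the chance variable $Z_x$ equal their common value if they agree, and $*$ otherwise. The value $1$ *supports* the literal $x$, and $0$ supports $\neg x$. The value $*$ supports neither literal if $x$ is existential, and both if $x$ is universal. Let $w(\ell)$ be the probability that literal $\ell$ is supported, and let $w(C)=\sum_{\ell\in C}w(\ell)$ for a clause $C$.

**Lemma 3.** *If the formula is true, the maximizer can ensure $\min_C w(C)\ge 7/8$ in the first $k-1$ rounds. If it is false, the minimizer can ensure $\min_Cw(C)\le3/8$.*

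*Proof.* The three decisions are independent, so $P(Z_x=0)P(Z_x=1)\le 4^{-3}$, and the smaller factor is at most $1/8$. Read $x$ as the more probable of the values $0$ and $1$. The winning side follows its winning strategy for the formula against these readings, using pure and unanimous policies.

If the formula is true, every clause then has a true literal. Its weight is $1$ if it is existential and at least $7/8$ if it is universal. If the formula is false, some clause has three false literals. Each has weight $0$ if it is universal and at most $1/8$ if it is existential. □

## 3 BOUNDED TREEWIDTH

The scheme of [16] summarizes a partial strategy by one potential. Against an adversary, the summary is a convex set of potentials. For a ternary variable this set is a polygon, which is already enough to record a truth assignment.

**Theorem 4.** *Fix $k\ge2$. For bounded treewidth and cardinality, with $1/\epsilon$ given in unary, the gap problem is in $\Sigma^p_{k-1}$. Conversely, for some $c>0$ it is $\Sigma^p_{k-1}$-hard to distinguish $\mathrm{val}\ge1-2^{-n^c}$ from $\mathrm{val}\le2^{-n^c}$. This holds for polytrees of treewidth at most four, with at most three states per variable and only parentless binary decisions.*

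*Proof.* For membership, quantify over grid policies in the first $k-1$ rounds, with $g=\lceil3n\kappa/\epsilon\rceil$. What remains is an ordinary diagram. The scheme of [16], applied to the negated output, finds its minimum within $\epsilon/3$ in polynomial time. Compare the result with $\theta$.

For hardness, take a formula of size $N$ with $\nu$ variables and clauses $C_0,\dots,C_{m-1}$. Put $h=1/m$ and $t_j=jh$. Identify the states of a ternary variable with the points $(-1,-1)$, $(2,-1)$ and $(-1,2)$, and identify a distribution with its mean in the triangle $\Delta$ that they span. Every affine map of $\Delta$ into itself is then a conditional probability table. Note that $\Delta$ contains the square $[-\frac12,\frac12]^2$. All decisions introduced below belong to the last round.

For a Boolean variable $x$ and $s\in\{0,1,*\}$, let $\chi_j(x,s)$ be $1$ if $s$ supports a literal of $x$ in $C_j$, and $0$ otherwise. Define the points

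$$p_j(x,s)=\tfrac12\bigl(t_j,\ t_j^2+h^2\chi_j(x,s)\bigr)\in\Delta .$$

For each pair $(x,s)$, build a chain of $m$ ternary variables. The first has distribution $p_0(x,s)$. At step $j\ge1$, a binary decision chooses between copying the previous variable and drawing afresh from $p_j(x,s)$. Pure policies can thus give the last variable $W_{x,s}$ the distribution $p_{j(x,s)}(x,s)$, for any index $j(x,s)$.

Let $W_x$ have parents $Z_x,W_{x,0},W_{x,1},W_{x,*}$ and copy $W_{x,Z_x}$. Next, average the variables $W_x$ with a chain as in [16, Theorem 1]: its $i$th variable copies the $i$th $W_x$ with probability $1/i$, and copies its predecessor otherwise.

We append $m-1$ further steps, which let the adversary select a clause. Put $\gamma=1/(1+10h)$ and $\lambda_i=\gamma^i/2$. At step $i=0,\dots,m-2$, a binary decision chooses between the maps

$$(y,z)\mapsto\gamma\,(y,z)\qquad\text{and}\qquad(y,z)\mapsto\gamma\,(y-\lambda_ih,\ z-2hy+\lambda_ih^2).$$

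On $\Delta$, both have the form $p\mapsto\gamma(p+e)$ with $\|e\|_\infty\le5h$. This point equals $\gamma p+(1-\gamma)e/(10h)$, so it lies in $\Delta$, and both maps are valid tables.

Write the distribution before step $i$ as $\lambda_i(y,z)$. In these scaled coordinates the first map is the identity, and $j$ uses of the second send $(y,z)$ to $(y-t_j,\ z-2t_jy+t_j^2)$. A point of $\Delta$ with second coordinate $z$ gives the third state probability $(1+z)/3$. At the end of the chain, that probability is therefore

$$\frac13+\frac{\gamma^{m-1}}{6\nu}\sum_{x,s}P(Z_x=s)\Bigl[(t_{j(x,s)}-t_j)^2+h^2\chi_{j(x,s)}(x,s)\Bigr].$$

By multilinearity, the minimum over the last round is attained by pure policies. For fixed $j$, each bracket is minimized by $j(x,s)=j$, since any other index costs at least $h^2$. Hence the minimum is

$$\frac13+\beta\min_jw(C_j),\qquad\text{where }\ \beta=\frac{\gamma^{m-1}}{6\nu m^2}\ge\frac{e^{-10}}{6\nu m^2}.$$

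Let $\theta=1/3+5\beta/8$. Add an output that is $1$ with probability $(2-\theta)/2$ in the third state, and $(1-\theta)/2$ in the other two. By Lemma 3, the value is at least $1/2+\beta/8$ for true formulas and at most $1/2-\beta/8$ for false ones.

Finally, feed disjoint copies of this diagram into a complete ternary tree of majority gates. By Lemma 2, each level turns a value $1/2+b$ into $1/2+3b/2-2b^3$. So $|b|$ grows by a factor of at least $11/8$ until it reaches $1/4$. After that, the distance $q$ to the nearer of $0$ and $1$ becomes at most $3q^2$ at each level. Depth $O(\log N)$ thus brings the value within $2^{-N}$ of $0$ or $1$.

The final diagram has polynomial size. Every variable has at most one child and at most four parents, so it is a polytree of treewidth at most four. □

For $k=2$, the theorem rules out every constant additive error below $1/2$ and every polynomial approximation ratio, unless P = NP.

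### 3.1 Two Tractable Cases

The adversary above must coordinate decisions that do not observe one another. The FPTAS survives when no such coordination is needed. Delete all variables other than $V$ and its ancestors. Call the adversary *soluble* if $\mathcal D_2$ can be listed as $D_1,\dots,D_r$ so that, for every $i$, the set $\mathtt{Fa}(D_i)$ d-separates $V$ from $\bigcup_{j<i}\mathtt{Fa}(D_j)$.

This is the condition of Lauritzen and Nilsson [15], imposed on the adversary alone. It holds in our example if the adversary sees the whole current state, including the controller's memory.

**Theorem 5.** *For $k=2$, bounded treewidth, bounded cardinality and a soluble adversary, a strategy $\mathcal S_1$ with $\min_{\mathcal S_2}\mathrm E\ge(1-\epsilon)\,\mathrm{val}$ can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Take $g=\lceil4n\kappa/\epsilon\rceil$. Every row, scaled by $1-\epsilon/(4n)$, is dominated entrywise by a $g$-grid row. So restricting $\mathcal S_1$ to the grid leaves a value $v\ge(1-\epsilon/4)\,\mathrm{val}$. Assume $v>0$, as otherwise any strategy will do. Then $v\ge2^{-L}$ for a computable polynomial bound $L$, because $v$ is attained by grid policies against pure ones.

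Put $\tau=\epsilon2^{-L}/(4n)$. A *soft* policy follows a pure policy with probability $1-\tau$, and acts uniformly otherwise. Fix $\mathcal S_1$ and a soft $\mathcal S_2$. For parent configurations $\pi$ of positive probability, let

$$Q_i(\pi,a)=P\bigl(V=1\mid \mathtt{Pa}(D_i)=\pi,\ D_i=a\bigr).$$

Changing the policies of $D_1,\dots,D_i$ reweights the joint distribution by a function of their families. By solubility, this leaves $Q_i$ unchanged wherever it remains defined. Backward induction therefore gives a soft $\mathcal S_2$ whose prescribed actions minimize every $Q_i(\pi,\cdot)$.

Conversely, suppose that every prescribed action is within a factor $\zeta\ge1$ of this minimum. Replace the policies of $D_1,\dots,D_r$, in that order, by those of an arbitrary $\mathcal S_2'$. The $i$th replacement changes neither $Q_i$ nor the distribution of $\mathtt{Pa}(D_i)$. So the utility before it is at most $\zeta$ times the utility after it, plus $\tau$. Hence

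$$\mathrm E(\mathcal S_1,\mathcal S_2')\ge\zeta^{-n}\,\mathrm E(\mathcal S_1,\mathcal S_2)-n\tau.\tag{1}$$

It remains to maximize over pairs that satisfy these local conditions. We guess and check them along the tree, much as is done for graphical games [13]. Take a tree decomposition with $m$ nodes and degree at most three, and add $V$ to every bag. Assign each table or policy to a bag containing its family. Put $\alpha=1+\epsilon/(20mn)$.

For given policies, pass sum-product messages in both directions, rounding every positive entry down to a power of $\alpha$. The bag marginals so obtained lie between $\alpha^{-m}$ times the true ones and the true ones. They give an estimate $\hat{\mathrm E}$ at the root, and estimates $\hat Q_i$ within a factor $\alpha^m$ of $Q_i$.

*Accept* a pair of grid and soft strategies if every prescribed action is within a factor $\alpha^{2m}$ of the minimum of $\hat Q_i(\pi,\cdot)$. Every grid $\mathcal S_1$ belongs to an accepted pair, and every accepted pair satisfies (1) with $\zeta=\alpha^{4m}$. So in an accepted pair of largest $\hat{\mathrm E}$, the strategy $\mathcal S_1$ guarantees at least

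$$\alpha^{-5mn}v-n\tau\ \ge\ (1-\epsilon/2)\,v\ \ge\ (1-\epsilon)\,\mathrm{val}.$$

To find that pair, label each node with its policies and the rounded messages on its edges. A message has a bounded number of entries, and their logarithms are polynomially bounded unless they are zero, so there are polynomially many labels. The message equations and the acceptance tests each involve a single label. Adjacent labels need only agree on their shared messages. Dynamic programming over the tree finds the best consistent labeling. □

The three states in Theorem 4 are also necessary.

**Proposition 6.** *For $k=2$ and binary polytrees of bounded in-degree, a strategy within additive error $\epsilon$ of the value can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof.* The ancestors of $V$ form a tree directed toward $V$. For fixed $\mathcal S_1$, summarize a variable $X$ by the minimum and the maximum of $P(X=1)$ over $\mathcal S_2$. As in the 2U algorithm [9], this pair is obtained by trying the endpoints of the parents' pairs, since the parents are independent and $P(X=1)$ is multilinear in their marginals.

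The partial derivatives lie in $[-1,1]$. So rounding every pair to multiples of $\epsilon/(8n)$ causes an error of at most $\epsilon/8$ at $V$. Propagate the set of rounded pairs attainable by $\lceil4n\kappa/\epsilon\rceil$-grid policies, with one witness for each. These sets have polynomial size. Return the witness with the largest minimum at $V$, and apply Lemma 1. □

## 4 BOUNDED PATHWIDTH

Before the majority gates are added, the diagram in Theorem 4 has bounded pathwidth. Paths are therefore as hard as trees when the error is inverse polynomial. We now show that they are one quantifier easier when it is constant. The first step removes any mismatch between the decomposition and the direction of the arcs.

**Lemma 7.** *For pathwidth $\omega$, let $d=2^{\kappa^{\omega+2}}$. Then $\mathrm E=e^\top P_1\cdots P_nu$, where $e$ is a coordinate vector, $u\in[0,1]^d$, and each $P_t$ is a stochastic $d\times d$ matrix that depends only on the table or policy of the $t$th variable.*

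*Proof.* Add $V$ to every bag. List the variables as $X_1,\dots,X_n$, by the position of a bag containing their family. Let $B_t$ consist of the variables in the first $t$ families that either occur in a later family or equal $V$. It is contained in a bag.

Draw independent random functions $f_t$, with $f_t(\pi)$ distributed as $P(X_t|\pi)$. Let the state at time $t$ be the set of assignments to $B_t$ that extend to a solution of the equations $X_s=f_s(\mathtt{Pa}(X_s))$ for $s\le t$. This state is determined by the previous state and $f_t$, so the states form a Markov chain with at most $d$ values. By acyclicity, the full system has a unique solution, which has the distribution specified by the diagram. The final state records its value of $V$. □

A width-$w$ read-once branching program reads its input bits in a fixed order and has at most $w$ states at each step.

**Theorem 8** ([18, Theorem 1.5]). *If $f:\{0,1\}^m\to\{0,1\}$ is computed by a width-$w$ read-once branching program, then $\sum_j|\mathbb E[f(x)(-1)^{x_j}]|\le O(\log m)^{w-2}$, where $x$ is uniform.*

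We need a consequence for arbitrary transition probabilities. A related statement for biased bits appears in [7].

**Lemma 9.** *Let $P_t$ and $Q_t$, for $1\le t\le n$ with $n\ge2$, be stochastic $d\times d$ matrices such that $|P_t-Q_t|\le\delta\,(\min(P_t,Q_t)+1/n)$ entrywise. Then*

$$|e^\top P_1\cdots P_nu-e^\top Q_1\cdots Q_nu|=O_d\bigl(\delta\log^{d^2}n\bigr).$$

*Proof.* Consider any $d$-state chain $Y_0,\dots,Y_n$ started at $e$, and let $v_t(i)=\mathbb E[u(Y_n)\mid Y_t=i]$. We claim that

$$\sum_t\mathbb E\,|v_t(Y_t)-v_{t-1}(Y_{t-1})|=O_d(\log^{d^2}n).\tag{2}$$

Append a step that accepts with probability $u(Y_n)$. Round all transition rows to multiples of $2^{-b}$, within total variation $n^{-2}$, where $b=O(\log(dn))$. This changes each term of (2) by $O(1/n)$.

Simulate a step by reading a $b$-bit integer, most significant bit first, and locating it among $d$ consecutive intervals. After any prefix, either the next state is known, or the remaining range straddles one of the $d-1$ boundaries of the current row. This gives a branching program of width $d+d(d-1)=d^2$.

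At each node, swap the labels of the outgoing edges if necessary, so that bit $1$ leads to the larger acceptance probability. The law of the random path does not change. The $j$th term in Theorem 8 now equals the expected absolute change of the conditional acceptance probability at bit $j$. The triangle inequality gives (2).

Now apply (2) to the chain with matrices $R_t=(1-s)P_t+sQ_t$. The rows of $Q_t-P_t$ sum to zero, so the derivative of $e^\top R_1\cdots R_nu$ with respect to $s$ is

$$\sum_{t,i,j}P(Y_{t-1}=i)\,(Q_t-P_t)(i,j)\,\bigl(v_t(j)-v_{t-1}(i)\bigr).$$

Since $|Q_t-P_t|\le\delta(R_t+1/n)$, its absolute value is at most $\delta$ times the sum in (2), plus $\delta d$. Integrate over $s\in[0,1]$. □

Say that a formula has *width* $b$ if its variables are partitioned into a given sequence of layers of size at most $b$, with every clause contained in two consecutive layers. The layers need not respect the quantifier blocks. Up to a constant factor, this is the bandwidth studied in [17]. Short clauses can be padded with two extra variables per layer. Satisfiability at width $b$ is decidable in time $2^{O(b)}$ times a polynomial, by dynamic programming over the layers.

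**Lemma 10.** *For bounded pathwidth and cardinality, the gap problem reduces to evaluating a formula of width $(\epsilon^{-1}\log n)^{O(1)}$. The reduction is polynomial in the input size and $1/\epsilon$.*

*Proof.* Pass to grid policies, with error $\epsilon/3$. Apply Lemma 7, and pad with identity matrices until $n$ is a power of two. For $0<\eta\le1$, let $\Gamma$ consist of $0$ and the numbers $(1+\eta)^{-i}$ that lie in $[\eta/n,1]$.

Define the rounding $[P]$ of a stochastic matrix row by row. Round all entries except the first largest one down to $\Gamma$, and give that entry the remaining mass. An entry rounded down to $q$ loses at most $\eta q+2\eta/n$. The largest entry is at least $1/d$ and gains at most $3d\eta$. So $P$ and $[P]$ satisfy the hypothesis of Lemma 9 with $\delta=3d^2\eta$. There are $T\le(d|\Gamma|^{d-1})^d$ rounded matrices.

Evaluate $P_1\cdots P_n$ along a balanced binary tree, rounding at every leaf and after every multiplication. The roundings on one level affect disjoint factors, so a single application of Lemma 9 bounds their joint effect. The total error is $O_d(\eta\log^{d^2+1}n)$, uniformly over strategies. Choose $\eta$ to make it at most $\epsilon/3$, which gives $T=(\epsilon^{-1}\log n)^{O(1)}$. It now suffices to decide whether the game with this rounded payoff has value at least $\theta$.

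In that game, each leaf has a computable menu of rounded matrices. Given the choices of the first $k-1$ rounds, let $\mathcal K_i$ be the set of matrices that the last round can produce at node $i$. At a leaf, this is the whole menu if the leaf belongs to the last round, and a singleton otherwise. At a node with children $j$ and $l$,

$$\mathcal K_i=\{[PQ]:P\in\mathcal K_j,\ Q\in\mathcal K_l\}.$$

The maximizer wins exactly when $e^\top Pu\ge\theta$ for every $P$ in the set at the root.

Encode each choice of the first $k-1$ rounds by $\lceil\log_2T\rceil$ Boolean variables in the corresponding block, decoded by a surjection onto the menu. Encode each set by $T$ bits. Processing a node then takes a circuit of size $T^{O(1)}$, and a postorder traversal stores only $O(\log n)$ sets at any time.

Create one layer per node, containing the stored sets, the gates, and any choice variables. Put the variables for sets and gates in the last block, and add clauses enforcing their definitions and the final test. The width is $T^{O(1)}\log n$. □

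For the converse we need a form of amplification that preserves pathwidth. Suppose that a value is either at least $a$ or at most $b$, for constants $1\ge a>b>0$. Take the conjunction of $\lambda$ copies of the diagram, and then the disjunction of $\lceil(ab)^{-\lambda/2}\rceil$ copies of the result. By Lemma 2, the two bounds become

$$1-\exp\bigl(-(a/b)^{\lambda/2}\bigr)\qquad\text{and}\qquad2(b/a)^{\lambda/2}.\tag{3}$$

Both operations can be computed by chains, which add only a constant to the pathwidth. With $\lambda=O(\log N)$, the bounds are within $1/N$ of $1$ and $0$, and the size grows polynomially.

**Lemma 11.** *Fix an integer $c\ge1$. A formula of size at most $N$ and width at most $(\log_2N)^c$ can be converted, in time $N^{O(1)}$, into a $k$-round diagram of value at least $1-1/N$ if the formula is true, and at most $1/N$ otherwise. The cardinalities are $O(c)$, and the pathwidth is bounded by an absolute constant.*

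*Proof.* Let $r=2\lceil\log_2N\rceil$. Give each Boolean variable a name $a(x)\in\{1,\dots,r\}^c$, so that names are distinct within any two consecutive layers. Put $q=20c$ and

$$K(a,a')=\frac1{2c}\sum_{h=1}^c\bigl(q^{a_h-a'_h}+q^{a'_h-a_h}\bigr).$$

Then $K(a,a)=1$, while $K(a,a')\ge10$ for $a\ne a'$.

We factor this test through vectors in $[0,1]^{2c+2}$. For a variable $x'$ named $a'$, and a literal $\ell$ whose variable is named $a$, let

$$\phi(x')=\Bigl((q^{a'_h-r},\,q^{-a'_h})_{h\le c},\ \mathbf 1[Z_{x'}\text{ supports }x'],\ \mathbf 1[Z_{x'}\text{ supports }\neg x']\Bigr),$$

$$\psi(\ell)=\Bigl(\tfrac1{2c}(q^{-a_h},\,q^{a_h-r})_{h\le c},\ 8q^{-r}\mathbf 1[\ell\text{ positive}],\ 8q^{-r}\mathbf 1[\ell\text{ negative}]\Bigr).$$

The expected inner product is $q^{-r}(1+8w(\ell))$ if $x'$ is the variable of $\ell$. It is at least $10q^{-r}$ if the names differ.

The diagram is a chain that scans the layers in order, visiting each clause just after the last layer it involves. At the start, chance chooses $s\in\{1,2,3\}$ and $i\in\{1,\dots,2c+2\}$ uniformly. The chain remembers both. It also carries a register, initially empty, that can hold one bit tagged *new* or *old*. Its transitions use parentless decisions of the last round:

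- At a variable $x'$, a decision chooses a mark in $\{0,1,2,3\}$. If the mark is $s$, the register is overwritten by a new bit with mean $\phi_i(x')$.
- At the start of a layer, an old bit is erased and a new bit becomes old.
- At a clause $\ell_1\vee\ell_2\vee\ell_3$, a binary decision may halt the chain. If the register is empty, the output is $1$. Otherwise it is the stored bit times a fresh bit with mean $\psi_i(\ell_s)$.

If the chain never halts, the output is $1$. The bounds on cardinality and pathwidth follow from this description.

Put $\rho=q^{-r}/(6c+6)$, and consider a pure strategy of the last round. If it never halts, or leaves the register empty for some $s$, then $\mathrm E\ge1/3\ge10\rho$. Otherwise it halts at a clause $C$, with each of the marks $1,2,3$ last placed on a variable of the two current layers. If one of them is on the wrong variable, then $\mathrm E\ge10\rho$. If all are right, which the adversary can arrange for any $C$, then $\mathrm E=\rho\,(3+8w(C))$.

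By Lemma 3, the value is at least $10\rho$ for true formulas and at most $6\rho$ for false ones. A disjunction of $1/\rho$ copies turns these bounds into $1-e^{-10}$ and $1-e^{-7}$. Now apply (3). □

Together, the two reductions give our main result for paths. The Exponential Time Hypothesis (ETH) implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$ [12].

**Theorem 12.** *Fix $k\ge2$ and $0<\epsilon<1/2$, and consider diagrams of bounded pathwidth and cardinality.*

1. *The gap problem is polynomial-time equivalent to evaluating formulas with $k-1$ blocks and polylogarithmic width. That is, every choice of constants on either side reduces to some choice on the other.*
2. *For $k=2$, a strategy within $\epsilon$ of the maximin value can be found in time $\exp((\epsilon^{-1}\log n)^{O(1)})$ times a polynomial. Under ETH, for every integer $c\ge2$, time $\exp(o(\log^cn))$ times a polynomial does not suffice to approximate the value at cardinality $O(c)$ and constant pathwidth.*
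3. *For $k\ge3$, the gap problem is $\Sigma^p_{k-2}$-hard. It can be decided by $k-2$ polynomial-length quantifier blocks followed by a deterministic quasi-polynomial computation.*

*Proof.* Lemmas 10 and 11 give the first statement. For the upper bounds in the other two, apply Lemma 10 and solve the last block by dynamic programming. When $k=2$, we use accuracy $\epsilon/4$ and try all thresholds that are multiples of $\epsilon/4$. A satisfying assignment for the largest feasible threshold encodes the strategy.

For the ETH bound, view a 3-SAT instance on $\nu$ variables as a single layer, and take $N=2^{\lceil\nu^{1/c}\rceil}$. Lemma 11 gives a diagram with $\log^cn=O(\nu)$, in time $2^{o(\nu)}$. The faster algorithm would then solve the instance in time $2^{o(\nu)}$.

For $k\ge3$, start from a quantified 3-DNF sentence of size $N$, with $k-2$ blocks of which the last is universal. Deciding such sentences is complete for level $k-2$, with the parity that our convention requires [19]. Append an existential block that guesses three literals, encoded by a string $\sigma$ of $O(\log N)$ bits.

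Create a layer for each original variable and for each term. Every layer holds a copy of $\sigma$, constrained to equal the previous copy. The layer of a variable contains that variable, and checks that any literal of it in $\sigma$ is true. The layers of the terms carry a flag that records whether $\sigma$ has matched a term, and the final flag must be true.

Each check needs $O(\log N)$ auxiliary existential variables. We obtain an equivalent formula of logarithmic width, to which Lemma 11 applies. □

### 4.1 Shared Randomness

So far, different decisions have randomized independently. Suppose instead that each of two sides may choose any distribution over its pure strategies. The resulting matrix game has a *mixed value*. On paths, this value is harder to approximate than the maximin value, unless NP has quasi-polynomial algorithms.

**Theorem 13.** *For some fixed pathwidth and cardinality, and every constant $0<\epsilon<1/2$, it is NP-hard to distinguish a mixed value of at least $1-\epsilon$ from one of at most $\epsilon$.*

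*Proof.* By the PCP theorem [1], the following problem is NP-hard for some $0<\xi\le1/2$. Given a 3-SAT instance of size $N$, with three distinct variables per clause, decide whether it is satisfiable or every assignment falsifies at least a fraction $\xi$ of the clauses.

Give the variables binary codewords of length $r=O(\log N)$, with pairwise relative distance at least $1/4$. A greedy construction takes polynomial time. Put $q=200$ and $\rho=q^{-r}/2$.

We first describe one *trial*, in which all decisions are parentless. The maximizer chooses an assignment, together with indices $t_x,t_C\in\{1,\dots,r\}$ for every variable $x$ and clause $C$. The minimizer marks three variables $y_1,y_2,y_3$ and selects a clause $C$, whose variables we call $x_1,x_2,x_3$.

Let $M$ count the $s$ for which bit $t_{y_s}$ of the codeword of $y_s$ differs from bit $t_C$ of the codeword of $x_s$. Define

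$$A=\mathbf 1[\,C\text{ holds when each }x_s\text{ takes the value of }y_s\,]+4M,$$

$$R=\frac16\sum_{s=1}^3\bigl(q^{t_{y_s}-t_C}+q^{t_C-t_{y_s}}\bigr).$$

The maximizer wins with probability $\rho A$ and loses with probability $\rho R$. Otherwise the trial is undecided. The maximizer wins outright if a mark or the clause is missing.

A chain with a bounded number of states implements this trial by scanning the variables and then the clauses. An index is encoded as the position of the first $1$ among $r$ binary decisions, with default $r$. For each mark $y$, the chain stores its truth value, its code bit, and two random bits with means $q^{t_y-r}$ and $q^{-t_y}$.

At the selected clause, the chain tosses a fair coin. On heads, it declares a win with probability $q^{-r}A$. On tails, it picks one of the six stored random bits uniformly. It multiplies that bit by a fresh one with mean $q^{-t_C}$ or $q^{t_C-r}$, respectively, and declares a loss if the product is $1$.

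If the instance is satisfiable, the maximizer uses a satisfying assignment and one uniformly random index everywhere. Against any pure reply, it either wins outright or obtains $R=1$ and $\mathbb E A\ge1$. Indeed, correct marks satisfy the clause, and a wrong mark gives $\mathbb EM\ge1/4$.

In the other case, the minimizer selects a uniformly random clause and marks it correctly. If the four indices involved agree, then $R=1$ and $M=0$. If they do not, then $R\ge q/6$, while $A\le13$. Either way,

$$A-(1-\xi)R\ \le\ \mathbf 1[C\text{ holds}]-(1-\xi).$$

So $\mathbb EA\le(1-\xi)\,\mathbb ER$ against every pure strategy of the maximizer.

Now run $\lceil\rho^{-1}\ln(4/\xi)\rceil$ trials in sequence, and output $1$ exactly when the first decided trial is a win. Either side can use the strategy above independently in each trial. The trials are then independent against any fixed pure reply. Hence the mixed value is at least $1/2-\xi/8$ in the first case, and at most $(1-\xi)/(2-\xi)\le1/2-\xi/4$ in the second. The same independence argument shows that amplification (3) applies to mixed values. □

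## 5 CONCLUSION

Bounded treewidth and cardinality make one round of optimization approximable, and give no further reduction in the polynomial hierarchy. Protection against imprecise probabilities is therefore intractable even in ternary polytrees, although it remains efficient for soluble adversaries and for binary polytrees. Bounded pathwidth saves one more quantifier at constant additive error, at a quasi-polynomial cost that is unavoidable under ETH.

Our algorithms have large exponents, and we make no claim about their practical performance. For fixed pathwidth, the best exponent of $\log n$ in Theorem 12 grows at least linearly with the cardinality under ETH, whereas our upper bound on it is exponential in $\kappa^{\omega+2}$. Its true growth remains open.
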